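\documentclass[DIV=18,fontsize=11pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{properties}{Properties}

\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dom}{dom}

\title{Boosting Cannot Give Linear Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample compression conjecture asserts that a sample labeled by a class of VC-dimension $d$ can be compressed to $O(d)$ examples. Boosting compresses $m$ examples to $O(d\lg m)$, and the best bound independent of $m$ is the recent $O(d^2\lg^2 d)$ of Cai et al. Both bounds can be achieved with black-box access to a learner, and both remain true when $d$ is only the VC-dimension of the class restricted to the sample. We show that each of these two features rules out a linear bound. A scheme that has either one must keep $\Omega(d^{5/4}/\lg^{5/2}d)$ examples, no matter how much side information it uses. For the second feature, the lower bound places no restriction on how the scheme operates. If the black box is only a weak learner, we show that $2^{\Omega(d)}$ examples are necessary, which matches the scheme of Moran and Yehudayoff. The conjecture in its original form remains open.
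\end{abstract}

\section{Introduction}
A boosting algorithm calls a simple learner on reweighted training data and combines the hypotheses it gets back. AdaBoost \cite{FS97} loses a logarithmic factor in doing so. H{\o}gsgaard, Larsen and Ritzert \cite{HLR23} proved that this factor really occurs in its sample complexity, and H{\o}gsgaard \cite{Hog26} gave the matching upper bound. For sample complexity, the loss is specific to the algorithm, since other boosting algorithms avoid it \cite{LR22}.

A logarithmic factor also appears when boosting is used for compression. For a class of VC-dimension $d$, each weak hypothesis can be described by $O(d)$ training examples, and $O(\lg m)$ rounds fit a sample of size $m$. All $m$ labels can thus be recovered from $O(d\lg m)$ examples \cite{Fre95}. Whether $O(d)$ examples suffice is the \emph{sample compression conjecture} \cite{LW86,FW95,War03}, one of the oldest open problems in learning theory. Moran and Yehudayoff \cite{MY16} refined the boosting argument to obtain the bound $2^{O(d)}$, and Cai et al.\ \cite{Cai26} recently achieved $O(d^2\lg^2d)$. Could a better boosting algorithm reach $O(d)$, as happened for sample complexity?

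We prove that it cannot, for two separate reasons. First, boosting arguments only examine the hypotheses on the given sample $S$. They therefore work equally well when $d$ is the \emph{empirical VC-dimension} of $S$, that is, the VC-dimension of the class restricted to the points of $S$. Our main theorem shows that no scheme of any kind is linear in this quantity.

\begin{theorem}\label{thm:main}
There is a countable class $\Hyp$ with the following property. For every sufficiently large $d$, every compression scheme for $\Hyp$ that is correct on all realizable samples of empirical VC-dimension at most $d$ has kernel size
\[
\Omega\left(\frac{d^{5/4}}{\lg^{5/2}d}\right).
\]
This holds for every finite amount of side information.
\end{theorem}

Second, a boosting algorithm sees the class only through a learner. For schemes of this type, which we call \emph{oracle schemes}, the lower bound holds in terms of the ordinary VC-dimension.

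\begin{theorem}\label{thm:oracle}
There is a universal constant $C$ such that the following holds for all sufficiently large $d$, regardless of the amount of side information.
\begin{enumerate}[nolistsep]
\item There is a finite ordered class of VC-dimension at most $d$ for which every oracle scheme using the exact oracle has kernel size $\Omega(d^{5/4}/\lg^{5/2}d)$.
\item For every integer $q\ge2$ with $Cq\lg q\le d$, there are a finite class of VC-dimension at most $d$ and a $(1/q)$-approximate oracle for which every oracle scheme has kernel size $2^{\Omega(d/q)}$.
\end{enumerate}
\end{theorem}

On realizable data, a $(1/4)$-approximate oracle is a weak learner with advantage $1/4$, and this is all that the scheme of \cite{MY16} needs. The second part thus shows that $2^{\Theta(d)}$ is the right bound for compression from a weak learner. Both theorems concern models in which the best known bound can be achieved:

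\begin{proposition}\label{prop:upper}
For every well-ordered class and every $d\ge2$, there is an oracle scheme of size $O(d^2\lg^2d)$ that uses the exact oracle and is correct on all realizable samples of empirical VC-dimension at most $d$.
\end{proposition}

The bound $O(d^2\lg^2d)$ is due to Cai et al.\ \cite{Cai26}, and we claim no novelty for it or for the method. We include a short proof only to verify that it holds in our two models.

We do not refute the original conjecture. The class in Theorem~\ref{thm:main} has infinite VC-dimension, and Theorem~\ref{thm:oracle} restricts the scheme. What the theorems show is that any proof of a bound $d^{5/4-\Omega(1)}$ has to use the VC-dimension on points outside the sample, and has to do more than aggregate the answers of an empirical risk minimizer.

We give definitions and discuss related work next. Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:main} derives both theorems from two lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:upper} proves Proposition~\ref{prop:upper}.

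\subsection{Preliminaries and Notation}
We write $[n]=\{1,\dots,n\}$ and $\lg=\log_2$. Let $\Hyp\subseteq\{-1,1\}^{\Xs}$. A finite labeled sample is \emph{realizable} if some $h\in\Hyp$ agrees with it.

A \emph{compression scheme} with \emph{kernel size} $k$ consists of a finite set $I$ and two maps. The compressor turns a sample into a \emph{message}, which is a sequence of at most $k$ of its labeled examples together with side information from $I$. The reconstructor turns a message into an arbitrary function $\Xs\to\{-1,1\}$. The scheme is \emph{correct} on a sample if this function agrees with the whole sample. Its \emph{size} is $k+\lg|I|$. Unless stated otherwise, a scheme must be correct on all realizable samples.

An \emph{oracle} maps every finitely supported distribution over labeled points to a hypothesis in $\Hyp$. It is \emph{$\eps$-approximate} if the error of its answer exceeds the minimum over $\Hyp$ by at most $\eps$. If $\Hyp$ is well-ordered, the \emph{exact oracle} returns the first hypothesis of minimum error. An \emph{oracle scheme} is a compression scheme whose reconstructor satisfies the following.

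\begin{properties}\label{prop:oracle}\leavevmode
\begin{enumerate}[nolistsep]
\item It queries the oracle only on distributions supported on the points in the message. The weights, the labels and the number of queries are arbitrary.
\item Its prediction at a point $x$ outside the message is a function of the message and of the values at $x$ of the oracle's answers.
\end{enumerate}
\end{properties}

The compressor is unrestricted. The reconstructor may give false labels to the oracle and may aggregate the answers by any rule.

A member of an ordered family of functions or sets is \emph{$J$-first} if no earlier member has the same restriction to $J$. A $J$-first member is also $J'$-first for every $J'\supseteq J$. We use the Sauer--Shelah lemma in the form that a class of VC-dimension $d$ has at most $(m+1)^d$ restrictions to $m$ points.

\subsection*{Related Work}
Superlinear lower bounds are known for several restricted kinds of compression. Hanneke and Shaeiri \cite{HS26} refuted the linear conjectures for recursive teaching, no-clash teaching and stable compression, and quadratic lower bounds are also given in \cite{Quad26,RTD26}. Proper compression, where the reconstruction must lie in $\Hyp$, is possible in size $2^{O(d)}$ \cite{Che26} and can require size $2^{\Omega(d)}$ \cite{Prop26}. Chase et al.\ \cite{CCHMY24} ruled out proving the conjecture by embedding into extremal classes. Theorem~\ref{thm:main} assumes neither stability nor properness. Partial concept classes of VC-dimension one may have no bounded compression scheme at all \cite{AHHM21}. By Proposition~\ref{prop:upper}, this cannot happen in our setting.

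Our construction follows the plan of \cite{HLR23} in one respect: an adversarial learner fits whatever it is shown and moves its mistakes to points it has not been shown. The other ingredients we borrow are as follows. Digraphs of large girth in which every small set is dominated were obtained by Anbalagan et al.\ \cite{AHLNVW15} from a theorem of Haight. We need a bound on their size and give a direct construction, in the spirit of the bounded timestamps of \cite{AADDPT15}. We also use Maurey's sampling argument \cite{Pis81} and the dual Ramsey theorem of Graham and Rothschild \cite{GR71}. Ramsey's theorem has been used before to prove lower bounds for unrestricted learners, for instance in private learning \cite{ALMM19}.

\section{Proof Overview}\label{sec:overview}
Identify a hypothesis with the set of points on which it errs. The heart of the proof is an ordered family of such sets, of small VC-dimension and containing $\emptyset$, with the following property. For every set $J$ of at most $k$ points, there is a single point that lies in \emph{all} $J$-first sets. Every answer of the exact oracle on $J$ is then wrong at this point, whatever labels it was given. This leads to Theorem~\ref{thm:oracle}. For Theorem~\ref{thm:main}, Ramsey theory provides a sample on which an arbitrary reconstructor depends only on the order in which label patterns first appear in the class.

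To build the family, we give each point $x$ a random threshold $\tau(x)\in(0,1]$. A hypothesis has a real \emph{level} $a(x)$ at each point, and it errs where the level reaches the threshold. Given a hypothesis and a set $J$, we want an earlier hypothesis with the same pattern on $J$. We obtain it by raising all levels slightly. Points of $J$ that cross their threshold must be exempted, and we can afford only about $T$ exemptions, where $T\approx d$.

We therefore associate with $J$ a point $\dom(J)$, and let every exemption in $J$ add $1/T$ to the level of $\dom(J)$. Once there are too many exemptions, the hypothesis errs at $\dom(J)$ and we can stop. This creates a feedback problem, since $J$ may contain points that dominate parts of $J$. Exemptions then raise levels within $J$ and cause further exemptions. A digraph of large girth limits the total amplification to $e^{O(K)}$, where $K=k/T$. So we can raise the levels in steps of size $e^{-O(K)}$.

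When $J$ is replaced by another set, the effects of old exemptions may have to be preserved. We keep a random sample of them. To hold the accumulated sampling error below $1/K$ over $e^{O(K)}$ steps, a sample of size $O(K^3)$ suffices. An error of $1/K$ affects only $O(k/K)=O(T)$ labels, because the thresholds are random. Each sampled term costs $O(K\lg K)$ in VC-dimension. Choosing $T=K^4$ gives $k=K^5$ and $d=O(K^4\lg^2K)$.

\section{Boosting Cannot Give Linear Compression}\label{sec:main}
We use two lemmas, both proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:family}
For every sufficiently large integer $K$ there are a finite set $U$ and a linearly ordered family $\Es$ of subsets of $U$ such that $\emptyset\in\Es$, the VC-dimension of $\Es$ is $O(K^4\lg^2K)$, and for every $J\subseteq U$ with $|J|\le K^5$ some point $x(J)\in U$ lies in every $J$-first member of $\Es$.
\end{lemma}

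Note that $x(J)\notin J$, since some $J$-first member is disjoint from $J$.

\begin{lemma}\label{lem:graph}
For all integers $k,g\ge2$ there is a digraph on a vertex set $V$ with $\lg\lg|V|=O(g\lg k)$ that has no closed walk of length between $1$ and $g$, and in which any set of at most $k$ vertices has a common in-neighbor.
\end{lemma}

We also need the dual Ramsey theorem. A surjection $\pi\colon[\Lambda]\to[r]$ is \emph{rigid} if $\min\pi^{-1}(1)<\dots<\min\pi^{-1}(r)$. Compositions of rigid surjections are rigid.

\begin{theorem}[Graham and Rothschild \cite{GR71}]\label{thm:GR}
For every $r$ and every finite number of colors there is a $\Lambda$ such that the following holds. Color all rigid surjections $[\Lambda]\to[q]$, for all $q\le r$. Then there is a rigid surjection $\pi\colon[\Lambda]\to[r]$ such that, for each $q\le r$, the maps $\sigma\circ\pi$ with $\sigma\colon[r]\to[q]$ a rigid surjection all have the same color.
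\end{theorem}

The theorem is usually stated for a single $q$. Applying it once for each $q\le r$ gives the form above.

\paragraph{From error sets to hypotheses.}
Given $d$, apply Lemma~\ref{lem:family} with $K=\lfloor c\,d^{1/4}/\lg^{1/2}d\rfloor$ for a small constant $c>0$, and put $k=K^5=\Omega(d^{5/4}/\lg^{5/2}d)$. Let $\Xs_0$ contain two points $u^+,u^-$ for each $u\in U$. For $(E,E')\in\Es^2$, define a function $h$ on $\Xs_0$ by
\[
\big(h(u^+),h(u^-)\big)=
\begin{cases}
(-1,-1)&\text{if }u\in E,\\
(1,1)&\text{if }u\in E'\setminus E,\\
(1,-1)&\text{otherwise.}
\end{cases}
\]
List these functions as $h_1,\dots,h_r$ in the lexicographic order of $(E,E')$, allowing repetitions. On any set of points, the number of their restrictions is at most the square of the corresponding number for $\Es$. By the Sauer--Shelah lemma, in its sharper form $(em/d)^d$, their VC-dimension is $O(K^4\lg^2K)$. This is at most $d$ when $c$ is small. Let $h^\star$ be the function given by $(\emptyset,\emptyset)$, so that $h^\star(u^\pm)=\pm1$.

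Let $M\subseteq\Xs_0$ have at most $k$ points, let $J$ be its projection to $U$, and let $x=x(J)$. Then $x^+,x^-\notin M$, and
\begin{equation}\label{eq:twins}
\parbox{0.85\textwidth}{if $h_i(x^+)\ne h_i(x^-)$, then for each $y\in\{-1,1\}$ there is a $j<i$ such that $h_j$ agrees with $h_i$ on $M$ and $h_j(x^+)=h_j(x^-)=y$.}
\end{equation}
Indeed, the pair $(E,E')$ defining $h_i$ has $x\notin E\cup E'$. The $J$-first set that agrees with $E$ on $J$ contains $x$, so it strictly precedes $E$. Substituting it for $E$ gives the case $y=-1$. Doing the same with $E'$ instead gives the case $y=1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Xs=\bigcup_{\Lambda\ge1}\{-1,1\}^\Lambda$. The class $\Hyp$ has one hypothesis for every $i\ge1$. It maps a vector of length $\Lambda$ to its coordinate number $\min(i,\Lambda)$. Suppose that a scheme with kernel size $k$ and side information set $I$ is correct on all realizable samples of empirical VC-dimension at most $d$. We may assume that its reconstructor is defined on all messages.

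We first define a coloring. Consider a rigid surjection $\psi\colon[\Lambda]\to[q]$ with $q\le r$. For $\ell\le k$, a matrix $A\in\{-1,1\}^{q\times(\ell+1)}$ yields $\ell+1$ points of $\Xs$, the $j$'th of which is $(A_{\psi(i),j})_{i\in[\Lambda]}$. Given labels $y\in\{-1,1\}^\ell$ and $\iota\in I$, the first $\ell$ points form a message, from which the reconstructor predicts a label for the last point. The color of $\psi$ is the table of these predictions over all $(\ell,A,y,\iota)$. The number of colors does not depend on $\Lambda$. Take $\Lambda$ and $\pi$ from Theorem~\ref{thm:GR}.

For $z\in\Xs_0$, let $\hat z=(h_{\pi(i)}(z))_{i\in[\Lambda]}\in\Xs$, and let
\[
S=\{(\hat z,h^\star(z)):z\in\Xs_0\}.
\]
As $\pi$ is onto, the restrictions of $\Hyp$ to these points are exactly $h_1,\dots,h_r$. Thus $S$ is realizable and has empirical VC-dimension at most $d$. Let the compressor keep $\hat z_1,\dots,\hat z_\ell$, put $M=\{z_1,\dots,z_\ell\}$, and let $x$ be as in \eqref{eq:twins}.

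Let $F^+$ be the set of indices $i$ at which a pattern of $h_i$ on $(z_1,\dots,z_\ell,x^+)$ appears for the first time, and define $F^-$ likewise. By \eqref{eq:twins}, every $i\in F^+\cup F^-$ has $h_i(x^+)=h_i(x^-)$. We claim that $F^+=F^-$. Let $i\in F^+$, and let $j\le i$ be the first index with the same pattern as $i$ on $(z_1,\dots,z_\ell,x^-)$. Then $j\in F^-$, so
\[
h_j(x^+)=h_j(x^-)=h_i(x^-)=h_i(x^+).
\]
Since $i\in F^+$, this forces $j=i$. The other inclusion is symmetric.

Hence the two tuples have the same patterns, in the same order of first appearance. Let $A$ be the matrix whose $q$ rows are these patterns in that order. Let $\sigma^\pm(i)$ be the row of $A$ that equals the pattern of $h_i$ on $(z_1,\dots,z_\ell,x^\pm)$. Both $\sigma^+$ and $\sigma^-$ are rigid surjections $[r]\to[q]$. The points that $A$ yields under $\sigma^\pm\circ\pi$ are $\hat z_1,\dots,\hat z_\ell,\widehat{x^\pm}$. Since $\sigma^+\circ\pi$ and $\sigma^-\circ\pi$ have the same color, the reconstructor gives $\widehat{x^+}$ and $\widehat{x^-}$ the same label. Their labels in $S$ differ, a contradiction.
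\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
For the first part, take the class $\{h_1,\dots,h_r\}$, ordered by first appearance, and the sample that labels all of $\Xs_0$ by $h^\star$. Suppose the message contains the point set $M$, with $|M|\le k$. Every answer of the exact oracle to a query supported on $M$ is $M$-first. By \eqref{eq:twins}, it takes the same value at $x^+$ and $x^-$. By Properties~\ref{prop:oracle} so does the reconstruction, which is therefore incorrect.

For the second part, take the digraph of Lemma~\ref{lem:graph} with $g=k$, for a value of $k$ chosen below. Let $U$ be the set of pairs $u=(s_u,B_u)$, where $s_u\in V$ and $B_u$ is a set of at most $k$ out-neighbors of $s_u$. The domain again has two points $u^\pm$ for each $u\in U$. For each $F\subseteq V$ with $|F|\le q$, define $h_F(u^-)=-1$, and $h_F(u^+)=1$ if and only if $F\cap B_u=\emptyset$. This class has at most $(mk+1)^q$ restrictions to $m$ points, so its VC-dimension is $O(q\lg(qk))$. We can therefore choose $k=2^{\Omega(d/q)}$ with VC-dimension at most $d$.

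Consider a query whose support projects to $J\subseteq U$. The oracle starts with a minimizer $h_F$, and returns it if $|J|>k$. Otherwise it makes two changes. If $|F|=q$, it deletes an element of $F$. The sets of points whose labels change under the $q$ possible deletions are disjoint, so some deletion increases the error by at most $1/q$. Next, the vertices $\{s_u:u\in J\}$ induce an acyclic digraph, so one of them has no in-neighbor among them. The oracle adds this vertex to $F$. It lies in no $B_u$ with $u\in J$, so the error does not change. The oracle is thus $(1/q)$-approximate.

Label the whole domain by $h_\emptyset$, and suppose the message projects to $J$ with $|J|\le k$. Let $B=\{s_u:u\in J\}$, let $s$ be a common in-neighbor of $B$, and put $x=(s,B)$. There are no loops, so $x\notin J$. Every oracle answer $h_F$ available to the reconstructor has $F\cap B\neq\emptyset$, and so it equals $-1$ at both $x^+$ and $x^-$. The reconstruction is again incorrect.
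\end{proof}

\section{Proof of Lemmas}\label{sec:lemmas}
We begin with the digraph, since the proof of Lemma~\ref{lem:family} depends on it.

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
A vertex is a tuple $(\sigma,B_1,\dots,B_g)$ with $B_i\subseteq[k^{g+1}]$, $|B_i|\le k^i$ and $\sigma\in[k^{g+1}]\setminus\bigcup_iB_i$. There is an arc from $(\sigma,B)$ to $(\sigma',B')$ if $\sigma'\in B_1$ and $B_i'\subseteq B_{i+1}$ for all $i<g$. If a walk of length $\ell\in[g]$ leads from $(\sigma,B)$ to $(\sigma',B')$, then $\sigma'\in B_\ell$, so the walk is not closed.

Given at most $k$ vertices, let $B_1$ be the set of their first entries, and let $B_{i+1}$ be the union of their $i$'th sets. Since $k+\dots+k^g<k^{g+1}$, some $\sigma$ avoids all the $B_i$. This gives a common in-neighbor. Finally, $|V|\le k^{g+1}2^{gk^{g+1}}$.
\end{proof}

The rest of this section proves Lemma~\ref{lem:family}. We assume throughout that $K$ is sufficiently large, and set
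\[
T=K^4,\quad k=KT,\quad \theta=\frac1K,\quad \Delta=24K,\quad N=2^\Delta,\quad
\lambda=\frac{\theta}{46},\quad n=\lceil92K^2\ln(18kN)\rceil .
\]
Then $n=\Theta(K^3)$, and we have
\begin{equation}\label{eq:params}
n\le T,\qquad 9e^{-n}\le 1/N,\qquad (1+2e^{16K})/N\le\theta .
\end{equation}

\subsection{Points and thresholds}
Take the digraph of Lemma~\ref{lem:graph} with $g=100K(\Delta+1)$. A \emph{point} $x$ consists of a vertex $\id(x)\in V$ and a function $w_x\colon V\to\{0,1,2^{-1},\dots,2^{-\Delta}\}$. For each $i\in\{0,\dots,\Delta\}$ we require that
\begin{itemize}[nolistsep]
\item at most $(k+1)^{i+1}$ vertices $s$ have $w_x(s)\ge2^{-i}$, and
\item each such $s$ can be reached from $\id(x)$ by a walk of length between $1$ and $i+1$.
\end{itemize}
Let $P$ be the set of all points. Then $\lg\lg|P|=O(K^2\lg K)$.

For $J\subseteq P$ with $|J|\le k$, let $W_J(s)=\max_{j\in J}w_j(s)$, with $W_\emptyset=0$. We define a point $x=\dom(J)$. Its vertex $\id(x)$ is a common in-neighbor of $\id(J)$, and
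\[
w_x(s)=\begin{cases}1&\text{if }s\in\id(J),\\ W_J(s)/2&\text{if }s\notin\id(J)\text{ and }W_J(s)>2^{-\Delta},\\0&\text{otherwise.}\end{cases}
\]
Both requirements hold, the first because $k+k(k+1)^i\le(k+1)^{i+1}$ for $i\ge1$. We have $x\notin J$ since the digraph has no loops, and
\begin{equation}\label{eq:dom}
W_J(s)\le2w_x(s)+2^{-\Delta}\qquad\text{for all }s\in V.
\end{equation}

An \emph{item} is a pair $e=(s,Y)$ with $s\in V$ and $Y\ge0$. It defines the function
\[
z_e(x)=\min\{1,\,Yw_x(s)\}
\]
on $P$. Let $\Gs$ be the set of these functions with $Y\in\{1,2,4,\dots,2^\Delta\}$. Each $w_x$ has at most $(k+1)^{\Delta+1}$ nonzero values. Hence the number of restrictions of $\Gs\cup\{0\}$ to $m$ points is at most
\begin{equation}\label{eq:countG}
1+m(\Delta+1)(k+1)^{\Delta+1}=m\,e^{O(K\lg K)} .
\end{equation}

A function $a\colon P\to\mathbb R$ is \emph{admissible} if it is the sum of a constant in $[0,3]$ and a nonnegative combination of members of $\Gs$ whose coefficients sum to at most $23$. A \emph{table} is a function $\tau\colon P\to(0,1]$. It is \emph{good} for $R\subseteq P$ if every admissible $a$ satisfies
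\[
\big|\{j\in R:|a(j)-\tau(j)|\le3\theta\}\big|\le16T .
\]

\begin{lemma}\label{lem:tables}
There are an integer $b\geq1$ and tables $\tau_1,\dots,\tau_Q$, with $Q=2(k+1)b$ and $\lg Q=O(K^2\lg K)$, such that for every $R\subseteq P$ with $|R|\le k$ all but at most $b$ of the tables are good for $R$.
\end{lemma}

\begin{proof}
Fix $R$. An admissible $a$ is a constant plus $23$ times the expectation of a random member of $\Gs\cup\{0\}$. Round the constant to a multiple of $\theta/2$, and replace the expectation by an average of $O(K^2\lg K)$ independent samples. By Hoeffding's inequality and a union bound, some outcome is within $\theta$ of $a$ on all of $R$. By \eqref{eq:countG}, these approximations have only $e^{O(K^3\lg^2K)}$ restrictions to $R$.

Let the values of $\tau$ be independent and uniform. For a fixed approximation $\bar a$, the number of $j\in R$ with $|\bar a(j)-\tau(j)|\le4\theta$ has mean at most $8\theta k=8T$. By a Chernoff bound, it exceeds $16T$ with probability at most $e^{-8T/3}$. Thus $\tau$ is good for $R$ with probability at least $1-e^{-T}$.

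Put $b=\lceil k\lg(|P|+1)\rceil+1$ and draw $Q$ independent tables. The probability that at least $b$ of them are not good for $R$ is at most $\binom Qbe^{-Tb}\le(2e(k+1)e^{-T})^b\le2^{-b}$. There are fewer than $2^b$ sets $R$.
\end{proof}

\subsection{States}
Fix a table $\tau$. Let $\varphi$ be the continuous function that is $0$ on $(-\infty,\theta]$, is $1$ on $[2\theta,\infty)$, and is linear in between. A \emph{state} consists of
\begin{itemize}[nolistsep]
\item an \emph{error set} $E\subseteq P$ and an integer \emph{time} $t\ge0$,
\item a multiset $A$ of items with $Y\in\{1,2,4,\dots,2^\Delta\}$, called the \emph{archive},
\item a set $R\subseteq P$ of at most $k$ \emph{held} points for which $\tau$ is good, and a function $f\colon R\to\mathbb R$,
\item a set $Z$ with $R\setminus E\subseteq Z\subseteq R$,
\end{itemize}
subject to four conditions that we list after some notation. Each $j\in Z$ has a \emph{charge}
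\[
c_j=\varphi\big(f(j)-\tau(j)\big)/T .
\]
The \emph{items of the state} are those in $A$, together with $(\id(j),nc_j)$ for each $j\in Z$. The \emph{level} of a point $x$ is
\[
a(x)=\frac tN+\frac1n\sum_ez_e(x)=\frac tN+\frac1n\sum_{e\in A}z_e(x)+\sum_{j\in Z}c_j\,w_x(\id(j)),
\]
where the first sum is over all items of the state and the equality uses $nc_j\le1$. Let $\tilde a(x)$ be the same expression without those terms of the last sum that have $w_x(\id(j))<\theta/3$.

The value $f(j)$ records the level that $j$ would have without the sampling errors made since it became held. We control these errors by the potential
\[
\Phi=L+\frac1{kN}\sum_{j\in R}\cosh\big(\lambda n(f(j)-a(j))\big)\exp\Big(-\lambda^2\sum_ez_e(j)^2\Big),
\qquad L=\frac{2^{-\Delta}}n\sum_{e=(s,Y)}Y,
\]
where $e$ again ranges over all items of the state. The four conditions are:
\begin{enumerate}[label=(S\arabic*),nolistsep]
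\item $t\le3N$, $|A|\le20n$ and $\sum_{j\in Z}c_j\le3$.
\item A point $x\notin R$ lies in $E$ if and only if $\tilde a(x)\ge\tau(x)$.
\item Every $j\in R\cap E$ has $f(j)\ge\tau(j)$.
\item $\Phi\le3t/N$.
\end{enumerate}
Taking $t=0$ and all sets empty gives the \emph{initial state}.

By (S1), the level function $a$ is admissible. We also have
\begin{equation}\label{eq:close}
a-\theta\le\tilde a\le a\quad\text{on }P,\qquad\qquad|f-a|\le\theta\quad\text{on }R.
\end{equation}
The first claim follows from $\sum c_j\le3$. For the second, (S1) gives $\sum_ez_e(j)^2\le23n$, and (S4) gives $\Phi\le9$. Since $\cosh y\ge e^{|y|}/2$, it follows that
\[
|f(j)-a(j)|\le\frac{\ln(18kN)}{\lambda n}+23\lambda\le\theta .
\]

\begin{lemma}\label{lem:count}
For a fixed table, the error sets of all states have at most $\exp(O(K^4(\lg^2K+\lg m)))$ restrictions to any set of $m$ points.
\end{lemma}

\begin{proof}
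Call $j\in R$ \emph{special} if $|a(j)-\tau(j)|\le3\theta$, or if $j\in Z$ and $c_j=1/T$. Since $\tau$ is good for $R$ and $\sum c_j\le3$, there are at most $19T$ special points.

Every $j\in Z$ with $a(j)\ge\tau(j)$ is special, because $a(j)>\tau(j)+3\theta$ implies $f(j)\ge\tau(j)+2\theta$ by \eqref{eq:close}. Again by \eqref{eq:close}, this covers every point with a nonzero charge, and every $j\in R\setminus E$ with $\tilde a(j)\ge\tau(j)$. A point $j\in R\cap E$ with $\tilde a(j)<\tau(j)$ is also special, since (S3) and \eqref{eq:close} give $|a(j)-\tau(j)|\le\theta$. Together with (S2), this shows that $E$ differs from $\{x:\tilde a(x)\ge\tau(x)\}$ in at most $19T$ points, and that at most $19T$ charges are nonzero.

Hence $\tilde a$ is a linear combination of the constant function, at most $20n$ members of $\Gs$, and at most $19T$ functions of the form $x\mapsto w_x(s)\mathbf 1[w_x(s)\ge\theta/3]$. On $m$ points, functions of the last form have at most $1+m(k+1)^{\lg(3K)+1}=m\,e^{O(\lg^2K)}$ restrictions. By \eqref{eq:countG} and $n=O(K^3)$, the restrictions of all the functions in the combination can be chosen in $\exp(O(K^4(\lg^2K+\lg m)))$ ways.

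Once they are fixed, $\tilde a$ ranges over a vector space of dimension $O(T)$. The sets $\{\tilde a\ge\tau\}$ are then halfspaces in dimension $O(T)$, so they have $(m+1)^{O(T)}$ restrictions. The points where $E$ differs from this set contribute a further factor $(m+1)^{19T}$.
\end{proof}

\subsection{Advancing a state}
The \emph{rank} of a state is the pair $(t,-|R\setminus E|)$, and ranks are compared lexicographically. There are finitely many ranks.

\begin{lemma}\label{lem:step}
Let $J\subseteq P$ with $|J|\le k$, and let $\tau$ be good for $J$. For every state with $\dom(J)\notin E$ there is a state of higher rank whose error set agrees with $E$ on $J$.
\end{lemma}

\begin{proof}
Write $x=\dom(J)$. Suppose first that $x\in R$ and $f(x)\ge\tau(x)$. Add $x$ to $E$ and change nothing else. All conditions still hold, the rank increases, and the restriction to $J$ is unchanged because $x\notin J$.

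In all other cases, (S2) and \eqref{eq:close} give $a(x)<\tau(x)+\theta\le2$. Since $w_x=1$ on $\id(J)$, this implies
\begin{equation}\label{eq:low}
t<2N,\qquad\sum_{j\in Z\cap J}c_j\le2,\qquad L\le\Phi<6 .
\end{equation}
We build the new state in three stages. Each of them increases $\Phi$ by at most $1/N$.

\paragraph{Stage 1: Holding $J$.}
Set $R'=J$ and $Z'=(Z\cap J)\cup(J\setminus E)$. Keep $f$ on $J\cap R$, and set $f(j)=a(j)$ for $j\in J\setminus R$. A point $j\in Z'\setminus Z$ lies outside $R\cup E$, so $f(j)<\tau(j)+\theta$ and its charge is zero.

Call an item \emph{loose} if it lies in $A$ or belongs to a point of $Z\setminus J$. For now, loose items continue to count in $a$ and $\Phi$. Thus $a$ is unchanged and $|f-a|\le\theta$ on $J$. Each newly held point adds at most $1/(kN)$ to $\Phi$, and releasing a point removes a nonnegative term.

For later use, let
\[
\Omega=\{i\in Z':0\le f(i)-\tau(i)\le2\theta\}.
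\]
Its points satisfy $|a(i)-\tau(i)|\le3\theta$. Since $\tau$ is good for $J$, we have $|\Omega|\le16T$.

\paragraph{Stage 2: Sampling the loose items.}
For a loose item $e=(s,Y)$, let $p_e=\min\{1,YW_J(s)\}$. Independently for each such item, put $(s,Y/p_e)$ into the new archive $A'$ with probability $p_e$, and otherwise discard it.

The kept items are allowed in an archive. If $0<p_e<1$, then $Y/p_e=1/W_J(s)\in\{1,2,\dots,2^\Delta\}$. If $p_e=1$, then $Y\ge1$, so either $e\in A$ or $Y=1$. By \eqref{eq:dom} and \eqref{eq:low},
\[
\mathbb E|A'|=\sum_{e\text{ loose}}p_e\le\sum_{e\text{ loose}}\big(2z_e(x)+2^{-\Delta}Y\big)\le2n\,a(x)+nL\le10n .
\]
A Chernoff bound gives $\Pr[|A'|>20n]\le e^{-n}$.

We leave $f$ unchanged, and claim that $\Phi$ does not increase in expectation. This is clear for $L$. Fix $j\in J$, and let $z_e'$ be the value at $j$ of the item that replaces $e$, with $z_e'=0$ if $e$ is discarded. The $z_e'$ are independent, lie in $[0,1]$, and have mean $z_e(j)$. After writing $\cosh$ as an average of two exponentials, the term of $j$ in $\Phi$ becomes a fixed positive combination of the two products
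\[
\prod_{e\text{ loose}}\exp\big(\pm\lambda z_e'-\lambda^2z_e'^2\big).
\]
The functions $z\mapsto\exp(\pm\lambda z-\lambda^2z^2)$ are concave on $[0,1]$, since the ratio of second derivative to value is at most $\lambda^2((1+2\lambda)^2-2)<0$. Independence and Jensen's inequality prove the claim.

By \eqref{eq:params}, some outcome therefore satisfies
\[
\Phi+9\cdot\mathbf 1[|A'|>20n]\le(3t+2)/N<9 .
\]
Fix such an outcome. It has $|A'|\le20n$.

\paragraph{Stage 3: Raising the levels.}
We increase $t$ by one, and each $f(j)$ by an amount $r_j\ge0$. Write $c_i(y)=\varphi(f(i)+y-\tau(i))/T$ for $i\in Z'$. We want the level of each $j\in J$ to rise by exactly $r_j$, that is,
\begin{equation}\label{eq:fix}
r_j=\frac1N+\sum_{i\in Z'}\big(c_i(r_i)-c_i(0)\big)\,w_j(\id(i))\qquad\text{for all }j\in J.
\end{equation}

Write $j\to i$ if $w_j(\id(i))>0$. Such an arc corresponds to a walk of length between $1$ and $\Delta+1$ from $\id(j)$ to $\id(i)$. By the choice of $g$, the relation $\to$ has no cycle of length at most $h=100K$. Let $S_\ell$ be $(K/T)^\ell$ times the number of $\to$-walks with $\ell$ vertices, all in $\Omega$.

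For $\ell\le h$, such a walk has distinct vertices, and they induce an acyclic digraph. An acyclic digraph has at most one Hamiltonian path, so the walk is determined by its vertex set. Hence
\[
S_\ell\le\Big(\frac KT\Big)^\ell\binom{16T}{\ell}\le\frac{(16K)^\ell}{\ell!}\qquad\text{for }\ell\le h .
\]
In particular $S_h\le(16e/100)^h\le1/2$. Splitting a walk in two shows $S_{\ell+h}\le S_\ell S_h$, and so
\begin{equation}\label{eq:walks}
\sum_{\ell\ge1}S_\ell\le2e^{16K}.
\end{equation}

Now iterate the right-hand side of \eqref{eq:fix}, starting from $r=0$. The map is continuous and monotone, so the iterates increase. For $0\le r_i\le\theta$, the difference $c_i(r_i)-c_i(0)$ is zero if $i\notin\Omega$, and is at most $(K/T)r_i$ if $i\in\Omega$. As long as an iterate $r$ is bounded by $\theta$, the next iterate $r'$ therefore satisfies
\[
r_j'\le\frac1N+\frac KT\sum_{i\in\Omega:\ j\to i}r_i .
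\]
Unrolling this recurrence and using \eqref{eq:walks} gives $(K/T)\sum_{i\in\Omega}r_i\le2e^{16K}/N$. Then $r_j'\le\theta$ for all $j\in J$, by \eqref{eq:params}. By induction both bounds hold for all iterates. The iterates thus converge to a solution of \eqref{eq:fix} for which the total charge grows by at most $2e^{16K}/N\le1$.

With this solution, $f-a$ is unchanged on $J$, and no value $z_e(j)$ decreases. So the sum over held points in $\Phi$ does not increase. The term $L$ increases by $2^{-\Delta}$ times the added charge, which is at most $1/N$.

\paragraph{The new state.}
Let the new error set agree with $E$ on $J$, and define it by (S2) outside $J$. Condition (S1) follows from \eqref{eq:low} and the bounds in Stages 2 and 3. For (S3), let $j\in J\cap E$. If $j\in R$, then $f(j)\ge\tau(j)$ held before. Otherwise Stage 1 set $f(j)=a(j)\ge\tilde a(j)\ge\tau(j)$. In both cases $f(j)$ has not decreased since. Finally, $\Phi\le3(t+1)/N$, which is (S4). The time has increased, and so has the rank.
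\end{proof}

\subsection{The ordered family}
\begin{proof}[Proof of Lemma~\ref{lem:family}]
Take $b$ and $\tau_1,\dots,\tau_Q$ from Lemma~\ref{lem:tables}, and let
\[
U=\{(x,B):x\in P,\ B\subseteq[Q],\ |B|\le b\}.
\]
For every $v\in[Q]$ and every state for $\tau_v$ with error set $E$, the family $\Es$ contains the nonempty set
\[
\{(x,B)\in U:x\in E\text{ or }v\in B\}.
\]
The rank of such a member is the highest rank of a state that produces it. Order these members by decreasing rank, breaking ties arbitrarily, and append $\emptyset$ as the last member.

By Lemma~\ref{lem:count} and the bound on $Q$, a shattered set of size $m$ satisfies $m=O(K^4(\lg^2K+\lg m))$. Hence the VC-dimension of $\Es$ is $O(K^4\lg^2K)$.

Let $J\subseteq U$ with $|J|\le k$, and let $\bar J$ be its projection to $P$. Let $B^\star$ be the set of $v$ for which $\tau_v$ is not good for $\bar J$. Then $|B^\star|\le b$, and we put
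\[
x(J)=(\dom(\bar J),B^\star).
\]
The set $\emptyset$ is not $J$-first. Indeed, $kb<Q$, so some $v$ lies in none of the sets $B$ occurring in $J$, and the initial state for $\tau_v$ gives an earlier member disjoint from $J$.

Consider any other member that does not contain $x(J)$, and a state of highest rank that produces it, say for the table $\tau_v$. Then $v\notin B^\star$ and $\dom(\bar J)\notin E$. Lemma~\ref{lem:step} gives a state for $\tau_v$ of higher rank whose error set agrees with $E$ on $\bar J$. It produces an earlier member with the same restriction to $J$. So every $J$-first member contains $x(J)$.
\end{proof}

\section{The Near-Quadratic Bound in Our Models}\label{sec:upper}
We use the following special case of a theorem of Jiang, Munagala and Wang \cite[Theorem 1]{JMW20}. Suppose finitely many voters each rank finitely many candidates, with ties allowed. Then there is a committee of at most $256$ candidates such that each candidate is strictly preferred to all committee members by at most a $1/8$ fraction of the voters. By rational approximation, the voters may carry real weights.

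\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $S$ be realizable with empirical VC-dimension at most $d$. For $J\subseteq S$, let $\Hyp_J$ be the set of $J$-first hypotheses. We work inside the finite class $\Hyp_S$, which contains every $\Hyp_J$. Let $t_0=\lceil C'd\lg d\rceil$ for a large constant $C'$, and let $\eta=1/(8(t_0+1))$.

\paragraph{One move.}
Let $J\subseteq S$ and let $h$ be a random hypothesis. For a distribution $\dist$ on $S$, let $\beta_\dist(h)$ be the first $g$ that agrees with $h$ on $J$ and has $\dist(g\ne h)\le\eta$. There are finitely many maps $\beta_\dist$. By the minimax theorem, there is a random $\dist$, independent of $h$, such that $h'=\beta_\dist(h)$ has $\Pr[h'(x)\ne h(x)]\le\eta$ for every $x\in S$.

Regard the values of $h$ as voters, who prefer the candidate $\dist$ more when $\beta_\dist(h)$ is later. Let $\bar\dist$ be the average of a committee as above. With probability at least $7/8$, $h'$ is no later than $\beta_\dist(h)$ for some committee member $\dist$. In that event,
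\begin{equation}\label{eq:far}
\bar\dist(g\ne h)>\eta/256\quad\text{for every $g$ before $h'$ that agrees with $h$ on $J$.}
\end{equation}

\paragraph{Rounds.}
Start with $J=\emptyset$ and a hypothesis $h$ consistent with $S$. In each round, make two moves $h\to h'\to h''$, with distributions $\bar\dist$ and $\bar\dist'$. Note that $h''$ is never later than $h'$.

Suppose $\Pr[h''\ne h']\ge1/4$. By \eqref{eq:far}, $\bar\dist(h''\ne h)>\eta/256$ with probability at least $1/8$. Sampling from $\bar\dist$ gives a set of $O(1/\eta)$ points on which $h$ and $h''$ differ with probability at least $1/16$. Add this set to $J$, and replace $h$ by $h''$ with probability $1/2$. The pattern on the old $J$ is unchanged, so the entropy of the restriction of $h$ to $J$ grows by at least $1/16$ bit. The error probability at each point of $S$ grows by at most $\eta$.

After $t_0$ such rounds we would have $|J|=O(t_0^2)$ and entropy at least $t_0/16$, contradicting the Sauer--Shelah lemma. So some round has $\Pr[h''\ne h']<1/4$. By \eqref{eq:far} for the second move, with probability at least $5/8$, every $g$ before $h'$ that agrees with it on $J$ has $\bar\dist'(g\ne h')>\eta/256$. Add to $J$ an $(\eta/256)$-net under $\bar\dist'$ for the disagreement sets of pairs of hypotheses. Such a net of size $O((d/\eta)\lg(1/\eta))$ exists \cite{BEHW89}.

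Now $|J|=O(d^2\lg^2d)$ and $\Pr[h'\in\Hyp_J]\ge5/8$. Moreover, $h'$ errs at each point of $S$ with probability at most $1/8$. Conditioning on $h'\in\Hyp_J$ gives a distribution $\nu$ on $\Hyp_J$ that errs at each point of $S$ with probability at most $1/5$.

\paragraph{The scheme.}
Run the weighted majority algorithm \cite{LW94} on $\Hyp_J$, starting from unit weights. While the vote is wrong or tied at some example of $S$, halve the weights of the hypotheses that are wrong there. After $\ell$ updates the total weight is at most $|\Hyp_J|(3/4)^\ell$. Averaging the logarithms of the weights under $\nu$ shows that it is at least $2^{-\ell/5}$. Thus $\ell=O(\lg|\Hyp_J|)=O(d\lg d)$.

The message contains $J$ and the examples used for updates, with side information that marks which is which. The reconstructor obtains $\Hyp_J$ by querying the exact oracle on every labeling of $J$. It then repeats the updates and outputs the vote.
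\end{proof}

\section{Conclusion}
We have shown that sample compression is not linear in the empirical VC-dimension, and that it is not linear in the VC-dimension for schemes that aggregate the answers of a learner. In both cases the optimal exponent lies between $5/4$ and $2$ when the learner is exact. With only a weak learner, the optimal size is exponential.

Two questions remain. The first is the exact exponent. The second is whether the hard samples of Theorem~\ref{thm:main}, or other samples built from Lemma~\ref{lem:family}, can all be realized in one class of VC-dimension $d^{5/4-\Omega(1)}$. This would refute the sample compression conjecture. The family in Lemma~\ref{lem:family} has small VC-dimension, and it is only the Ramsey step that gives up control of the dimension outside the sample.

\end{document}
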